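# Multi-branch split cuts and lattice cuts from relaxations with few rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Dey and Günlük showed that a cross or crooked cross cut for a mixed-integer set can be derived from three aggregated rows. Two rows are known to be insufficient. We extend their theorem to $k$-dimensional lattice cuts, which include $k$-branch split cuts, and we measure what is lost when fewer rows are used. We assume rational data and $k\ge2$, and consider one cut at a time. The difference between its right-hand side and the LP bound on its left-hand side is assumed finite and is called its gap.

We prove that $2^k-1$ rows reproduce every such lattice cut. Cuts from $2^k-2$ rows always close half of its gap, and one half is best possible for every $k$. Cuts from fewer than $2^{k-1}$ rows may close none of it. For cross and crooked cross cuts, one, two and three rows therefore guarantee exactly none, half and all of the gap. For $k$-branch split cuts we also show that $2^{k-1}$ rows guarantee a positive fraction, and that $2^k-\delta$ rows guarantee a fraction of exact order $\sqrt{\ln(2^k/\delta)/k}$ when $1\le\delta\le 2^k/k^2$.

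## 1 Introduction

Many cutting planes for mixed-integer programs (MIPs) are generated in two steps. The equations of the MIP are first aggregated into a small number of rows, and an inequality is then derived for the resulting relaxation. Other cutting planes are obtained by applying a disjunction to the whole formulation. For split cuts the two approaches agree: by the work of Nemhauser and Wolsey [17], every split cut comes from a one-row relaxation.

Li and Richard [15] introduced $k$-branch split cuts, which use $k$ split disjunctions at once. Dash, Dey and Günlük [8] studied the case $k=2$ (*cross cuts*) and an asymmetric variant (*crooked cross cuts*). Their main theorem [8, Theorem 5.8] derives these cuts from three-row relaxations, and they asked whether two rows suffice. Dash, Günlük and Molinaro [10] showed that they do not. All of these cuts are *lattice cuts* in the sense of Dash, Günlük and Morán [11], that is, they follow from the integrality of $k$ integer combinations of the variables. For $k=2$, lattice cuts and crooked cross cuts give the same closure [9].

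A second line of work counts the terms of a disjunction, or the facets of a lattice-free set. Jörg [13] proved that $2^k$ terms yield every valid inequality of an MIP with $k$ integer variables. For the two-row continuous group relaxation, Basu, Bonami, Cornuéjols and Margot [5] showed that triangle cuts approximate the convex hull within a factor of two, whereas split cuts give no constant factor. Averkov, Basu and Paat [2] considered corner polyhedra with $k$ integer variables. They proved that lattice-free sets with at most $i$ facets give an approximation factor depending only on $k$ if and only if $i>2^{k-1}$, and their factor is four times the flatness constant. A corner polyhedron of this kind has only $k$ rows, so these approximation results do not measure the loss caused by aggregating a general MIP.

In this paper we measure that loss by the fraction of the gap of a given cut that is closed by all cuts from $r$-row relaxations. We first show that $2^k-1$ rows reproduce any $k$-dimensional lattice cut with a finite gap. This step combines LP duality with the counting argument used in [13]. Our main result concerns the removal of one row: for every $k\ge2$, cuts from $2^k-2$ rows close at least half of the gap, and no larger fraction can be guaranteed. The integer variables need not be bounded, and two cuts suffice. In particular, 2D lattice-free cuts and split cuts recover half of any crooked cross cut. We also show that fewer than $2^{k-1}$ rows may give no improvement on the LP bound.

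We then study the intermediate range for $k$-branch split cuts. The guaranteed fraction becomes positive exactly at $2^{k-1}$ rows, and we determine it up to an absolute constant when the number of rows is at least $(1-1/k^2)2^k$. As $k$ grows, it stays bounded away from zero if and only if the number of rows is $2^k-O(2^{(1-\varepsilon)k})$ or more for some fixed $\varepsilon>0$. Our negative results apply to all valid inequalities of the relaxations, however they are derived.

Section 2 contains definitions and tools. Lattice cuts are treated in Section 3 and multi-branch split cuts in Section 4. Section 5 lists the cases that remain open.

## 2 Preliminaries

Let $A,G,b$ be rational with $m$ rows, let

$$P=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}: Ax+Gy=b,\ y\ge0\},$$

and write $P^{LP}$ for the LP relaxation of $P$. By a *cut* we mean a rational inequality $cx+dy\ge\beta$, valid for $P$, such that

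$$\beta_0=\min\{cx+dy:(x,y)\in P^{LP}\}$$

is finite and less than $\beta$. Its *gap* is $\beta-\beta_0$. Finiteness is automatic if $P\ne\emptyset$, since otherwise $cx+dy$ would decrease along an integral recession direction of $P^{LP}$. We set

$$h(x,y)=\frac{cx+dy-\beta_0}{\beta-\beta_0}.$$

The cut then reads $h\ge1$, and the minimum of $h$ over $P^{LP}$ is $0$. We consider two families of cuts, each defined using a matrix $\pi\in\mathbb Z^{k\times n_1}$ with rows $\pi_1,\dots,\pi_k$.

1. **$k$-dimensional lattice cuts.** The inequality $h\ge1$ holds at all points of $P^{LP}$ with $\pi x\in\mathbb Z^k$.
2. **$k$-branch split cuts.** For some $\gamma\in\mathbb Z^k$, the inequality $h\ge1$ holds at all points of $P^{LP}$ such that $\pi_ix\notin(\gamma_i,\gamma_i+1)$ for every $i$.

The second family is contained in the first. Cross cuts are 2-branch split cuts. Crooked cross cuts come from a different covering of $\mathbb Z^2$ by four polyhedra, so they are 2-dimensional lattice cuts.

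### 2.1 Multi-row cuts and the gap they close

For $\Lambda\in\mathbb R^{r\times m}$, define the $r$-row relaxation

$$P_\Lambda=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:\Lambda(Ax+Gy-b)=0,\ y\ge0\}.$$

As in [8], a *translation* of an inequality is obtained by positive scaling and by adding multiples of the equations of $P$. We call an inequality an *$r$-row cut* if one of its translations is valid for some $P_\Lambda$ with $r$ rows. Let $R_r(P)$ be the set of points of $P^{LP}$ that satisfy all $r$-row cuts. It contains every point of $P^{LP}$ that lies in $\operatorname{conv}(P_\Lambda)$ for all $\Lambda\in\mathbb R^{r\times m}$.

The fraction of the gap of $h\ge1$ closed by $r$-row cuts is

$$\min\big\{1,\ \inf\{h(x,y):(x,y)\in R_r(P)\}\big\}.\tag{1}$$

Let $\rho_L(k,r)$ be the infimum of (1) over all $P$ and all $k$-dimensional lattice cuts. Define $\rho_B(k,r)$ in the same way for $k$-branch split cuts. Both are nondecreasing in $r$, and $0\le\rho_L\le\rho_B\le1$.

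### 2.2 Relaxations from minorants

Fix a cut and a matrix $\pi$. An affine function $\ell:\mathbb R^k\to\mathbb R$ is a *minorant* if $h(x,y)\ge\ell(\pi x)$ on $P^{LP}$. The minorants form a convex set containing the zero function. Families of such functions also serve as optimality certificates in [3].

**Lemma 2.1.** *Let $\ell_0,\dots,\ell_r$ be minorants and let $\psi:\mathbb R^k\to\mathbb R$ be affine. There exist $\Lambda\in\mathbb R^{r\times m}$ and a translation of $h\ge\psi(\pi x)$ that holds at every point of $P_\Lambda^{LP}$ with $\max_j\ell_j(\pi x)\ge\psi(\pi x)$. In particular, if $\max_j\ell_j\ge\psi$ on $\mathbb Z^k$, then $h\ge\psi(\pi x)$ is an $r$-row cut.*

*Proof.* By Farkas' lemma there are row vectors $\lambda_j$ and $u_j\ge0$, and numbers $\sigma_j\ge0$, such that identically in $(x,y)$,

$$h(x,y)=\lambda_j(Ax+Gy-b)+\ell_j(\pi x)+u_jy+\sigma_j\qquad(j=0,\dots,r).$$

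Let the rows of $\Lambda$ be $\lambda_j-\lambda_0$ for $j=1,\dots,r$. The equations of $P_\Lambda$ are then

$$\ell_0(\pi x)+u_0y+\sigma_0=\ell_j(\pi x)+u_jy+\sigma_j\qquad(j=1,\dots,r).\tag{2}$$

Their common left-hand side equals $h-\lambda_0(Ax+Gy-b)$, and on $P_\Lambda^{LP}$ it is at least $\max_j\ell_j(\pi x)$. ∎

**Lemma 2.2.** *Let $D=\{z\in\mathbb R^k:Hz\ge e\}$ with $H,e$ rational, and suppose that $h\ge1$ at all points of $P^{LP}$ with $\pi x\in D$. Then $1+\mu(Hz-e)$ is a minorant for some rational $\mu\ge0$. This minorant is at least $1$ on $D$.*

*Proof.* Minimize $h$ over $P^{LP}$ subject to $H\pi x\ge e$. The dual is feasible because $h$ is bounded below on $P^{LP}$. The dual is therefore unbounded or has optimal value at least $1$. In both cases it has a rational solution of value at least $1$. If $\mu$ is the part of this solution that multiplies the added constraints, then $h-\mu(H\pi x-e)\ge1$ on $P^{LP}$. ∎

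**Remark 2.3.** *By the two lemmas, a cut obtained from a disjunction on $\pi x$ with $q$ rational polyhedral atoms has a translation that is obtained from $q-1$ rows using the same disjunction. The coefficient matrix of $x$ in (2) is $\Theta\pi$, where the rows of $\Theta$ are the gradients of $\ell_0-\ell_j$. If $\Theta$ has rank $k$, row operations turn (2) into $k$ rows $\pi x+G'y=b'$ and $r-k$ rows without integer variables. For $k=2$ and $q=4$ this is the form in [8, Theorem 5.8].*

### 2.3 Some known inequalities

Let $V=\{-1,1\}^k$. The following results are used in Section 4.

* **Planks** (Bakaev and Yehudayoff [4, Theorem 8]). A plank is the region between two parallel hyperplanes. Its relative width with respect to a convex body is its width divided by the width of the body in the same direction. If finitely many planks cover a convex body in $\mathbb R^k$, their relative widths sum to at least $2/(1+\sqrt k)$.
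* **Kleitman's theorem** [14]. Let $s$ be an integer with $0\le2s<k$. If $T\subseteq V$ and $|T|>\sum_{i=0}^s\binom ki$, then two points of $T$ differ in at least $2s+1$ coordinates.
* **Hoeffding's inequality.** For $t\ge0$, at most $2^ke^{-t^2/(2k)}$ points $v\in V$ satisfy $\sum_iv_i\ge t$.
* **A Paley–Zygmund bound.** If $v$ is uniform on $V$, then $X=\sum_ia_iv_i$ satisfies $\Pr(X\le-\|a\|_2/2)\ge3/32$. Indeed, $\mathbb EX^4\le3\|a\|_2^4$ gives $\Pr(X^2\ge\|a\|_2^2/4)\ge3/16$, and $X$ is symmetric.

## 3 Lattice cuts as multi-row cuts

This section proves the following result.

**Theorem 3.1.** *Let $k\ge2$. As in Section 2, all data are rational and all cuts have a finite gap.*

*(i) Every $k$-dimensional lattice cut is a $(2^k-1)$-row cut. Thus $\rho_L(k,r)=\rho_B(k,r)=1$ for $r\ge2^k-1$.*

*(ii) For every $k$-dimensional lattice cut $cx+dy\ge\beta$, the inequality $cx+dy\ge(\beta+\beta_0)/2$ is implied by two $(2^k-2)$-row cuts. Moreover, $\rho_L(k,2^k-2)=\rho_B(k,2^k-2)=1/2$.*

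*(iii) If $r<2^{k-1}$, then $\rho_L(k,r)=\rho_B(k,r)=0$.*

If $P$ has exactly $k$ integer variables, every cut is a lattice cut with $\pi=I$. Part (ii) then says that $(2^k-2)$-row cuts close at least half of the integrality gap, for every rational objective with a finite optimum over $P$.

### 3.1 Obtaining the whole cut

The next proof is the parity argument behind the theorem of Doignon, Bell and Scarf [12, 6, 18]. Jörg [13] applied it to disjunctive cuts.

**Lemma 3.2.** *For a $k$-dimensional lattice cut there exist $q\le2^k$, rational minorants $\ell_1,\dots,\ell_q$ and points $z_1,\dots,z_q\in\mathbb Z^k$ such that $\max_j\ell_j\ge1$ on $\mathbb Z^k$ and*

$$\ell_j(z_j)=1,\qquad \ell_i(z_j)<1\quad(i\ne j).\tag{3}$$

*The points $z_j$ are distinct modulo $2$, and they are the only integer points of $E=\operatorname{conv}\{z_1,\dots,z_q\}$.*

*Proof.* The set $\{\pi x:(x,y)\in P^{LP},\ h(x,y)<1\}$ contains no integer point. By Fourier–Motzkin elimination, it is described by finitely many inequalities $\alpha z<\alpha_0$ or $\alpha z\le\alpha_0$ with integer coefficients. The corresponding half-spaces $\alpha z\ge\alpha_0$ or $\alpha z\ge\alpha_0+1$ miss this set and cover $\mathbb Z^k$. Lemma 2.2 now gives finitely many rational minorants whose maximum is at least $1$ on $\mathbb Z^k$. Choose such a family of minimum size $q$.

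For $j=1,\dots,q$ in turn, consider the integer points at which $\ell_i<1$ for all $i\ne j$. There are such points by minimality. On them $\ell_j$ is at least $1$ and takes values in a discrete set, so it attains its minimum at some $z_j$. Replace $\ell_j$ by the minorant $\ell_j/\ell_j(z_j)$. The maximum of the family is still at least $1$ on $\mathbb Z^k$, and values less than $1$ remain less than $1$. Thus (3) holds at the end.

By (3), all the functions $\ell_i$ are less than $1$ on $E\setminus\{z_1,\dots,z_q\}$. This set therefore has no integer point. In particular no midpoint of two different points $z_j$ is integral, so they are distinct modulo $2$ and $q\le2^k$. ∎

Theorem 3.1(i) follows from Lemmas 3.2 and 2.1 with $\psi=1$.

### 3.2 Obtaining half of the cut

If $q<2^k$ in Lemma 3.2, the cut itself is a $(2^k-2)$-row cut. When $q=2^k$, the polytope $E$ determines a disjunction of its own. Define

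$$Q_j=z_j+\operatorname{cone}\{z_j-z_i:i=1,\dots,q\}.$$

For the unit cube, these are the atoms of a $k$-branch split disjunction.

**Lemma 3.3.** *If $q=2^k$, the sets $Q_1,\dots,Q_q$ cover $\mathbb Z^k$. In particular, $E$ is full-dimensional.*

*Proof.* Let $p_0\in\mathbb Z^k$. Given $p_n\in\mathbb Z^k$, choose $i_n$ with $z_{i_n}\equiv p_n\pmod 2$, and let $p_{n+1}=(p_n+z_{i_n})/2\in\mathbb Z^k$. By convexity, each step at least halves the distance to $E$. The integer points outside the compact set $E$ have distance from it bounded away from zero. Hence $p_n=z_j$ for some $n$ and $j$. The identity

$$p_l-z_j=2(p_{l+1}-z_j)+(z_j-z_{i_l})$$

shows, for $l=n-1,\dots,0$, that $p_l\in Q_j$. The last assertion holds because each $Q_j$ lies in the affine hull of $E$. ∎

**Lemma 3.4.** *If $k\ge2$ and $q=2^k$, there is an affine function $\tau$ with $0\le\tau\le1$ on $E$ that takes each of the values $0$ and $1$ at two or more of the points $z_j$.*

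*Proof.* By (3), the $z_j$ are the vertices of $E$. It suffices to find a nonzero linear function that has neither a unique maximizer nor a unique minimizer on $E$.

If $k=2$, any three vertices span a triangle with no other integer point, and hence of area $1/2$. Each diagonal of $E$ therefore bisects the other. So $E$ is a parallelogram, and the normal of any side will do.

Let $k\ge3$. Fix an outer normal for each facet of $E$, and let $\Gamma$ be the union of the segments joining the normals of adjacent facets. This set is connected and does not contain $0$. Every $a\in\Gamma$ is maximized on a face of dimension at least $k-2\ge1$.

Suppose every $a\in\Gamma$ had a unique minimizer on $E$. This minimizer would be locally constant in $a$, and hence would be the same vertex $z_j$ throughout $\Gamma$. The normal of a facet containing $z_j$ would then be both maximized and minimized at $z_j$. This contradicts full-dimensionality. ∎

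We now tilt the right-hand side of the cut until one minorant serves two of the sets $Q_j$.

**Proposition 3.5.** *For a $k$-dimensional lattice cut with $k\ge2$, the inequality $h\ge1/2$ is implied by two $(2^k-2)$-row cuts.*

*Proof.* We may assume $q=2^k$. Take $\tau$ from Lemma 3.4, and for $t\in[0,1]$ put

$$\psi_t=1-t\tau,\qquad F_j^t=\psi_t(z_j)\,\ell_j-\psi_t.$$

Since $0\le\psi_t(z_j)\le1$, the function $\psi_t(z_j)\ell_j$ is a minorant. Also $F_j^t(z_j)=0$ by (3).

The quantity $\max_{i\ne j}F_j^t(z_i)$, taken over all pairs of distinct indices, is continuous in $t$. It is negative at $t=0$ by (3). It is nonnegative at $t=1$, because two points with $\tau(z_i)=\tau(z_j)=1$ give $F_j^1(z_i)=0$. Fix $t\in(0,1]$ at which it equals zero. Then $F_j^t(z_i)\le0$ for all $i,j$, and $F_{j^*}^t(z_{i^*})=0$ for some $i^*\ne j^*$.

An affine function that is nonpositive on $E$ and vanishes at $z_i$ is nonnegative on $Q_i$. Hence $F_j^t\ge0$ on $Q_j$ for every $j$, and in addition $F_{j^*}^t\ge0$ on $Q_{i^*}$. By Lemma 3.3,

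$$\max_{j\ne i^*}\ \psi_t(z_j)\,\ell_j\ \ge\ \psi_t\quad\text{on }\mathbb Z^k.$$

Only $2^k-1$ minorants occur here. Lemma 2.1 shows that $h\ge1-t\tau(\pi x)$ is a $(2^k-2)$-row cut.

The same argument applied to $1-\tau$ gives a $(2^k-2)$-row cut $h\ge1-t'(1-\tau(\pi x))$ with $t'\in(0,1]$. Adding the two cuts with weights $t'/(t+t')$ and $t/(t+t')$ yields

$$h\ \ge\ 1-\frac{tt'}{t+t'}\ \ge\ \frac12.\qquad∎$$

### 3.3 Sets for which fewer rows are not enough

All our upper bounds on $\rho_B$ come from one family of sets. It is a variant of the cropped cube of Chvátal, Cook and Hartmann [7]; see also [13, Example 3].

**Example 3.6.** *Let $x\in\mathbb Z^k$ and write $w=2x-\mathbf 1$. For $v\in V$, choose a rational $M_v\ge1/k$ and put*

$$\ell_v(w)=1+M_v(v\cdot w-k).$$

*Let $P$ have nonnegative continuous variables $h$ and $y_v$ $(v\in V)$, and the $2^k$ equations*

$$h-y_v=\ell_v(w)\qquad(v\in V).\tag{4}$$

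*As $\ell_v(0)\le0$, the minimum of $h$ over $P^{LP}$ is $0$. If $v_iw_i\ge1$ for all $i$, then $\ell_v(w)\ge1$. So $h\ge1$ is a $k$-branch split cut, obtained from the splits $x_i\le0\vee x_i\ge1$.*

Fix a matrix $\Lambda$ with $r$ rows and columns indexed by $V$. Call a triple $(w,h,\kappa)$ *admissible* if $w$ has odd integer entries, $h\ge0$, $\kappa\in\ker\Lambda$, and

$$h+\kappa_v\ge\ell_v(w)\qquad(v\in V).\tag{5}$$

The affine substitution $y_v=h+\kappa_v-\ell_v(w)$ maps admissible triples to points of $P_\Lambda$. It maps $(0,\eta,0)$ to a point of $P^{LP}$ whenever $\eta\ge0$. Increasing $h$ preserves admissibility. We thus have the following criterion.

**Remark 3.7.** *Suppose that for every $\Lambda$ with $r$ rows, some convex combination of admissible triples has the form $(0,\eta',0)$ with $\eta'\le\eta$. Then $\rho_B(k,r)\le\eta$.*

In checking (5) we use that, for $v,z\in V$,

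$$\ell_z(z)=1,\qquad\ell_v(z)\le1-2M_v\quad(v\ne z).\tag{6}$$

**Proposition 3.8.** *If $r<2^{k-1}$, then $\rho_B(k,r)=0$. Furthermore, $\rho_B(k,2^k-2)\le1/2$.*

*Proof.* Let $r<2^{k-1}$ and take all $M_v=1$. The vectors with $\kappa_{-v}=-\kappa_v$ for all $v$ form a space of dimension $2^{k-1}$, so $\ker\Lambda$ contains a nonzero vector $\kappa$ of this kind. Scale it so that $\|\kappa\|_\infty=\kappa_z=1$ for some $z\in V$. By (6), both $(z,0,\kappa)$ and $(-z,0,-\kappa)$ are admissible. Their average is $(0,0,0)$.

Now let $r=2^k-2$ and take all $M_v=N$, a positive integer. As $\dim\ker\Lambda\ge2$, the kernel contains a nonzero $\kappa$ that vanishes at the index $\mathbf 1\in V$. Scale it as before. By (6), the triples

$$(z,0,\kappa),\qquad(-z,1,0),\qquad(\mathbf 1,1,-N\kappa),\qquad(-\mathbf 1,1,0)$$

are admissible. Their average with weights proportional to $N,N,1,1$ is $(0,\frac{N+2}{2N+2},0)$. Apply Remark 3.7 and let $N\to\infty$. ∎

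Since $\rho_L\le\rho_B$, Propositions 3.5 and 3.8 complete the proof of Theorem 3.1.

### 3.4 Cross and crooked cross cuts

A *2D lattice-free cut* is a triangle or quadrilateral cut for a relaxation of the form $\{(z,y):z+G'y=b',\ z\in\mathbb Z^2,\ y\ge0\}$, where $z$ stands for two integer combinations of $x$. These cuts and split cuts describe the convex hull of such a relaxation [1].

**Corollary 3.9.** *If $cx+dy\ge\beta$ is a rational cross or crooked cross cut with a finite gap, then split cuts and 2D lattice-free cuts imply $cx+dy\ge(\beta+\beta_0)/2$ on $P^{LP}$. No larger fraction of the gap can be guaranteed, even using all two-row cuts.*

*Proof.* For $k=2$, the function $\tau$ and the numbers $t,t'$ in Proposition 3.5 are rational. The multipliers in Lemma 2.1 can therefore be chosen rational. Consider either of the resulting two-row cuts, with $\Theta$ as in Remark 2.3.

If $\Theta$ is nonsingular, then (2) with $z$ in place of $\pi x$ is equivalent to a relaxation of the form above. The proof of Lemma 2.1 shows that the translated cut is valid for it. If $\Theta$ is singular, then $\Lambda A$ has rank at most one, and split cuts give $\operatorname{conv}(P_\Lambda)$ by [8, Lemma 5.2] (rank zero is trivial).

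Sharpness follows from Proposition 3.8. The cut used there is a cross cut. It defines a facet of the convex hull of a set with two integer variables, so it is also a crooked cross cut [9]. ∎

## 4 Multi-branch split cuts from fewer rows

We next consider the values of $r$ between the thresholds of Theorem 3.1.

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $k\ge2$.*

*(i) We have*

$$\frac1{2k(1+\sqrt k)}\le\rho_B(k,2^{k-1})\le\frac{c_2}{k}.$$

*In particular, $\rho_B(k,r)>0$ if and only if $r\ge2^{k-1}$.*

*(ii) For every integer $\delta$ with $1\le\delta\le2^k/k^2$,*

$$c_1\sqrt{\frac{\ln(2^k/\delta)}k}\ \le\ \rho_B(k,2^k-\delta)\ \le\ c_2\sqrt{\frac{\ln(2^k/\delta)}k}.$$

*The upper bound holds for all $1\le\delta\le2^{k-1}$.*

### 4.1 Merging atoms

Fix a $k$-branch split cut, and use the coordinates $w_i=2(z_i-\gamma_i)-1$ on the space of $z=\pi x$. The atoms of the disjunction are

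$$D_v=\{w:v_iw_i\ge1\text{ for all }i\}\qquad(v\in V).$$

Lemma 2.2 gives minorants

$$\ell_v(w)=1+\sum_{i=1}^kg_{v,i}(v_iw_i-1),\qquad g_v\ge0.$$

Put $\varphi=\max\{0,\max_v\ell_v\}$ and $K=\{w:\varphi(w)<1\}$. Then $h\ge\varphi(w)$ on $P^{LP}$. The set $K$ is nonempty, open and convex, and it misses every atom.

**Lemma 4.2.** *Let $0<\eta\le1/2$. Suppose that for every $p\in K$ there exist a vector $a$ and at most $r+1$ nonempty polyhedra such that*

*(a) $a\cdot(w-p)\le1$ for all $w\in K$, and*

*(b) the polyhedra cover $\bigcup_vD_v$ and miss $\{w\in K:a\cdot(w-p)>-2\eta\}$.*

*Then $h\ge\eta$ on $R_r(P)$.*

*Proof.* Take a point of $P^{LP}$ with $h<\eta$, and let $p$ be its vector of $w$-coordinates. Then $\varphi(p)<1/2$. With $a$ as in the hypothesis, set $\psi(w)=\eta+a\cdot(w-p)/2$.

We claim that $\varphi\ge\psi$ on each of the polyhedra. By (b), a point $w$ of one of them has $\psi(w)\le0$ or $w\notin K$. The first case is clear. In the second, convexity gives $p+\theta(w-p)\in K$ for $0\le\theta<(1-\varphi(p))/(\varphi(w)-\varphi(p))$. By (a),

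$$a\cdot(w-p)\le1+\frac{\varphi(w)-1}{1-\varphi(p)}\le2\varphi(w)-1,$$

and so $\psi(w)\le\varphi(w)$.

By LP duality, on each polyhedron some convex combination of $0$ and the $\ell_v$ is at least $\psi$. These combinations are minorants, so $h\ge\psi$ is an $r$-row cut by Lemma 2.1. The chosen point violates it, as $\psi(p)=\eta$. ∎

**Lemma 4.3.** *$\rho_B(k,2^{k-1})\ge1/(2W)$, where $W=k(1+\sqrt k)$.*

*Proof.* The set $K$ has width at most $W$ in some coordinate direction $i$. Otherwise it would contain a convex body whose coordinate widths all exceed $W$. The $k$ planks $|w_i|\le1$ would cover this body with total relative width less than $2k/W=2/(1+\sqrt k)$, contradicting [4].

Let $p\in K$. Reflecting the coordinate if necessary, assume $p_i\ge0$. Take $a=e_i/W$ and $\eta=1/(2W)$, where $e_i$ is the unit vector. Condition (a) holds, and $a\cdot(w-p)>-2\eta$ implies $w_i>-1$. The half-space $w_i\le-1$ and the $2^{k-1}$ atoms with $v_i=1$ therefore satisfy (b). ∎

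A larger fraction is obtained by merging pairs of neighboring atoms.

**Lemma 4.4.** *Let $j$ and $\delta$ be integers with $8\le j<k$ and $1\le\delta\le2^k(3/64)^j/(2k)$. Then*

$$\rho_B(k,2^k-\delta)\ge\eta:=\frac1{4\sqrt{\lceil k/j\rceil}}.$$

*Proof.* Let $p\in K$, and reflect coordinates so that $p\ge0$. Since $\ell_{\mathbf 1}(p)<1$, the vector $g_{\mathbf 1}$ is nonzero. Put $a=g_{\mathbf 1}/\|g_{\mathbf 1}\|_1$. Then $a\cdot w<1$ on $K$ and $a\cdot p\ge0$. Thus (a) holds, and for (b) it suffices to find polyhedra that miss

$$K'=\{w\in K:a\cdot w>-2\eta\}.$$

Order the coordinates so that $a_1\ge\dots\ge a_k$, and let $\alpha=a_1+\dots+a_j$. Then $a_l\le\alpha/j$ for $l>j$. Call $v\in V$ *low* if

$$v_1=\dots=v_j=-1\qquad\text{and}\qquad\sum_{l>j}a_lv_l\le-2\eta(1-\alpha).$$

We count low points by the block argument of Montgomery-Smith [16]. Divide $\{j+1,\dots,k\}$ into at most $j$ blocks of size at most $\lceil k/j\rceil$. For each block $B$ we have $\|a_B\|_2/2\ge2\eta\|a_B\|_1$. For uniform $v$, the events $\sum_{l\in B}a_lv_l\le-2\eta\|a_B\|_1$ are independent, and each has probability at least $3/32$. Including the conditions on the first $j$ coordinates, we obtain at least $2^k(3/64)^j$ low points.

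For a low point $v$, choose $i>j$ that minimizes $g_{v,i}$, and let $v'$ be $v$ with coordinate $i$ negated. The polyhedron

$$C_v=\{w:v_lw_l\ge1\text{ for all }l\ne i\}$$

contains $D_v\cup D_{v'}$. We claim that it misses $K'$.

Let $w\in C_v\cap K$. Then $|w_i|<1$, because $K$ misses both atoms. Put $s_l=v_lw_l-1\ge0$ for $l\ne i$. The inequality $\ell_v(w)<1$ gives

$$\sum_{l\ne i}g_{v,l}s_l<g_{v,i}(1-v_iw_i)\le2g_{v,i}.$$

Hence $g_{v,i}>0$, and the choice of $i$ yields $\sum_{l>j,\,l\ne i}s_l<2$. Also $w_l\le v_l$ for $l\le j$, and $|w_i-v_i|<2$. Consequently

$$a\cdot w\le a\cdot v+\frac{4\alpha}j\le-\frac\alpha2-2\eta(1-\alpha)\le-2\eta,$$

which proves the claim.

Take a maximal matching among the cube edges $\{v,v'\}$ just constructed. Every low point is matched or is adjacent in the cube to a matched point. Each matching edge accounts for at most $2k$ such points, so the matching has at least $\delta$ edges. For each matching edge, replace its two atoms by the corresponding $C_v$. This leaves at most $2^k-\delta$ polyhedra, and Lemma 4.2 applies. ∎

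### 4.2 An upper bound

We return to Example 3.6, but now give a small proportion of the rows a small slope. This creates feasible points that are far from the cube and have $h=2$. A small weight on these points can correct the $w$-coordinates of a convex combination.

**Lemma 4.5.** *Let $k\ge6$, and let $s$ be an integer with $0\le2s<k$. If*

$$2^k-r-2^{k+1}e^{-k/18}>\sum_{i=0}^s\binom ki,\tag{7}$$

*then $\rho_B(k,r)\le24(k-2s-1)/k$.*

*Proof.* For $v\in V$ write $\sigma(v)=|\sum_iv_i|$. Let $N$ be a positive integer. In Example 3.6, take $M_v=N$ if $\sigma(v)\le2k/3$, and $M_v=3/k$ otherwise. Put $V_0=\{v:\sigma(v)\le k/3\}$. By Hoeffding's inequality, $|V_0|\ge2^k-2^{k+1}e^{-k/18}$.

Fix $\Lambda$, and let $\mathcal A$ be the convex hull of the admissible triples. We exhibit three kinds of points of $\mathcal A$.

*Points with $h=0$.* The vectors of $\ker\Lambda$ supported on $V_0$ form a space $U$ of dimension at least $|V_0|-r$. Write a basis of $U$ as the rows of a matrix. Choose a set $T\subseteq V_0$ of $\dim U$ columns whose determinant has maximum absolute value. By Cramer's rule, for each $z\in T$ there is $\kappa^z\in U$ with $\kappa^z_z=\|\kappa^z\|_\infty=1$.

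The triple $(z,0,\kappa^z)$ is admissible. When $\sigma(v)\le2k/3$, condition (5) follows from (6). Otherwise $\kappa^z_v=0$ and $k-v\cdot z=\|v-z\|_1\ge k/3$, so $\ell_v(z)\le0$.

By (7) and Kleitman's theorem, two points of $T$ differ in at least $2s+1$ coordinates. Averaging their triples gives $(\bar w,0,\bar\kappa)\in\mathcal A$ with

$$\bar w\in\{0,\pm1\}^k,\qquad\|\bar w\|_1\le k-2s-1,\qquad\bar\kappa\in U,\qquad\|\bar\kappa\|_\infty\le1.$$

*Distant points.* Let $J=2\lfloor k/6\rfloor$, so that $k/6\le J\le k/3$. The vectors $w=\pm(\mathbf 1+Je_i)$ have odd entries. If $\sigma(v)\le2k/3$, then $v\cdot w\le k$ and $\ell_v(w)\le1$. For the other $v$, we have $\ell_v(w)\le1+3J/k\le2$. So $(w,2,0)$ is admissible. Averaging it with the admissible triple $(\mp\mathbf 1,2,0)$ gives $(\pm Je_i/2,\,2,\,0)\in\mathcal A$.

*A point that cancels $\bar\kappa$.* Both triples $(\pm\mathbf 1,2,-N\bar\kappa)$ are admissible. For $v\in V_0$ we have $\ell_v(\pm\mathbf 1)\le1-2N\le2-N$. For the other $v$ we have $\bar\kappa_v=0$ and $\ell_v(\pm\mathbf 1)\le1$. Hence $(0,2,-N\bar\kappa)\in\mathcal A$.

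Give weight $1$ to $(\bar w,0,\bar\kappa)$, weight $2/J$ to $(-\bar w_iJe_i/2,2,0)$ for each $i$ with $\bar w_i\ne0$, and weight $1/N$ to $(0,2,-N\bar\kappa)$. The weighted sum is

$$\Big(0,\ \frac{4\|\bar w\|_1}{J}+\frac2N,\ 0\Big),$$

and the total weight is at least $1$. Remark 3.7 gives $\rho_B(k,r)\le24(k-2s-1)/k+2/N$. Let $N\to\infty$. ∎

*Proof of Theorem 4.1.* The lower bound in (i) is Lemma 4.3. For the upper bound, take $r=2^{k-1}$ and $s=\lfloor k/2\rfloor-1$. Then

$$\sum_{i=0}^s\binom ki\le2^{k-1}-\frac12\binom k{\lfloor k/2\rfloor}\le2^{k-1}-\frac{2^{k-1}}{k+1}.$$

So (7) holds for large $k$, and Lemma 4.5 gives the bound $48/k$. The remaining values of $k$ are covered by enlarging $c_2$. The last assertion of (i) follows from Theorem 3.1(iii) and monotonicity in $r$.

For (ii), put $L=\ln(2^k/\delta)$. We first prove the lower bound, for which $2\ln k\le L\le k\ln2$. If $L\ge64$, let $j=\lfloor L/8\rfloor$. Then $8\le j<k$ and

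$$j\ln(64/3)+\ln(2k)\le0.4L+0.5L+\ln2\le L.$$

Lemma 4.4 therefore applies. As $\lceil k/j\rceil\le32k/L$, it gives $\rho_B(k,2^k-\delta)\ge\sqrt{L/k}/23$. If $L<64$, then $k$ is bounded by an absolute constant and $2^k-\delta\ge2^{k-1}$. In that case Lemma 4.3 gives the result after decreasing $c_1$.

For the upper bound we assume only $L\ge\ln2$. If $L\ge k/18-\ln4$, then $k\le54L$, and the bound is trivial once $c_2\ge8$. Otherwise $k>6$ and $2^{k+1}e^{-k/18}<\delta/2$. With $r=2^k-\delta$, the left-hand side of (7) then exceeds $\delta/2\ge2^ke^{-2L}$.

Let $s$ be the largest integer with $k-2s\ge2\sqrt{kL}$. Then $0\le2s<k$, and Hoeffding's inequality bounds the right-hand side of (7) by $2^ke^{-2L}$. Lemma 4.5 gives

$$\rho_B(k,2^k-\delta)\le\frac{24(2\sqrt{kL}+1)}k\le72\sqrt{L/k}.\qquad∎$$

## 5 Concluding remarks

For $k=2$, Theorem 3.1 gives the guaranteed fraction for every number of rows. For larger $k$, two questions remain.

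The first concerns general lattice cuts when $2^{k-1}\le r\le2^k-3$. The upper bounds of Theorem 4.1 apply to $\rho_L$, but we have no positive lower bound in this range. Our argument needs all $2^k$ parity classes to occur in Lemma 3.3.

The second concerns $k$-branch split cuts when $2^k/k^2<\delta\le2^{k-1}$, where our bounds do not match in general. Bang's affine plank conjecture (see [4]) asserts that the constant $2/(1+\sqrt k)$ can be replaced by $1$. It would allow $W=2k$ in Lemma 4.3, and would thus give $\rho_B(k,2^{k-1})=\Theta(1/k)$.

Finally, our fractional guarantees apply to each lattice cut separately. We make no corresponding claim for an inequality that is obtained only by adding cuts from different matrices $\pi$.
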